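# The Damage-Spreading Transition in a Spin Glass on a Random Regular Graph

Claude

*Autonomous unpublished manuscript*

We study two Glauber dynamics (Gibbs Samplers), driven by the same noise, for the $\pm J$ Ising spin glass at inverse temperature $\beta$ on a random $\Delta$-regular graph with $N$ vertices. For every $\Delta\ge3$ their coupling time has a phase transition at $(\Delta-1)\tanh\beta=1$, strictly inside the paramagnetic phase. (1) If $(\Delta-1)\tanh\beta<1$, then the two dynamics meet after $O(\log N)$ sweeps, whatever their starting points. (2) If $(\Delta-1)\tanh^2\beta<1<(\Delta-1)\tanh\beta$ and one of them starts in equilibrium, then a macroscopic distance persists for a time exponential in $N$. A single flipped spin creates such a distance with probability bounded away from zero. Statement (2) holds for every non-anticipating coupling that updates the same site in both dynamics. For $\Delta\ge18$ it covers temperatures at which the mixing time is $O(\log N)$ sweeps. The proofs use hypercontractivity, stochastic domination and a martingale estimate that does not depend on the coupling.

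**KEY WORDS:** Glauber dynamics; coupling; damage spreading; spin glass; Bethe lattice.

## INTRODUCTION

Two simulations of a spin system that use the same random numbers may merge, or they may stay apart for a very long time. If they merge quickly, the coupling inequality certifies that equilibrium has been reached. If they do not, one says that *damage spreads*. Derrida and Weisbuch [10] found numerically that a spin glass passes from the first behavior to the second far above its freezing temperature.

Cassandro *et al.* [7] and Frigessi and den Hollander [13] proved transitions of this kind for a caricature in which configurations receive independent two-valued energies. Ref. 13 offers the caricature as a guide to real models, and records the belief that natural couplings nearly attain equality in the coupling inequality. This leaves two questions. Where is the transition in a real spin glass? Does it signal slow convergence to equilibrium?

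The first question has been studied by simulation. The transition was conjectured to coincide with the percolation of Fortuin–Kasteleyn (FK) clusters [9]. Lundow and Campbell [18] found the two temperatures to be close but in general different on finite-dimensional lattices, and left open what determines the transition. Its position can depend on the coupling [15], and it limits perfect sampling [4]. On sparse random graphs, Péron and Budzynski [24] recently observed that damage spreading sets in at about the uniqueness threshold of the tree. They proved fast coalescence under the stronger Dobrushin condition, and for a block dynamics at large degree. For ferromagnets, Mossel and Sly [21] reached the uniqueness threshold by monotonicity, which frustration destroys. We know of no earlier proof that locates the transition in an Ising spin glass.

We locate it for the $\pm J$ model on a random $\Delta$-regular graph, for every $\Delta\ge3$. Put $b=\Delta-1$ and $\theta=\tanh\beta$. The paramagnetic phase is $b\theta^2<1$. We establish the following.

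**A.** If $b\theta<1$, two dynamics with the same noise meet within $O(\log N)$ sweeps.

**B.** If $b\theta^2<1<b\theta$ and one dynamics starts in equilibrium, damage spreads and lasts for an exponential time. This holds for *every* synchronous coupling, that is, every non-anticipating coupling that updates the same site in both dynamics.

**C.** For the coupling with the same noise, the density of damage vanishes continuously at $b\theta=1$. This point is also the FK percolation threshold of the model.

**D.** For $\Delta\ge18$ there is an interval of temperatures in which the dynamics mixes in $O(\log N)$ sweeps while every synchronous coupling needs exponential time.

A gap of the type in D was first found by Kumar and Ramesh [17], for a chain on matchings.

Section 1 defines the model, states the theorems and explains them. Section 2 treats the tree. Sections 3 and 4 prove the lower and upper bounds for a fixed medium. Section 5 turns to the random medium.

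## 1. MODEL AND THEOREMS

### 1.1. Random Energy

Fix $\Delta\ge3$ and $\beta>0$. Let $G$ be a uniformly chosen simple $\Delta$-regular graph on $V=\{1,\dots,N\}$, with $\Delta N$ even. Give its edges independent uniform signs $J_{xy}$. The pair $(G,J)$ is the *random medium*. The Gibbs measure on $\{-1,+1\}^V$ is

$$\pi(\sigma)=Z^{-1}\exp\Big(\beta\sum_{xy\in G}J_{xy}\sigma_x\sigma_y\Big).\tag{1.1}$$

We write $B(A,r)$ for the set of sites within graph distance $r$ of $A$, and for the subgraph it induces. We write $\sigma^I$ for $\sigma$ with the spins in $I$ flipped.

### 1.2. Random Dynamics

Each site has a Poisson clock of rate 1, so a unit of time is one sweep. When the clock at $x$ rings, a uniform $u\in(0,1)$ is drawn. The spin at $x$ becomes $+$ if $u\le p_x(\sigma)$ and $-$ otherwise, where

$$p_x(\sigma)=\tfrac12+\tfrac12\tanh\Big(\beta\sum_{y\sim x}J_{xy}\sigma_y\Big).\tag{1.2}$$

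We have $\kappa\le p_x\le1-\kappa$ with $\kappa=\frac12(1-\tanh\beta\Delta)$. A ring with $u\notin(\kappa,1-\kappa]$ is called *oblivious*, because its outcome does not depend on $\sigma$.

### 1.3. Coupling

In the *standard coupling*, two dynamics $\sigma(t)$ and $\xi(t)$ use the same clocks and the same variables $u$. In a *synchronous coupling* they use the same clocks, and at a ring of $x$ the two new spins are drawn from any joint law with the marginals $p_x(\sigma)$ and $p_x(\xi)$. This law may depend on the medium, on the entire past and on auxiliary randomness, but not on the future. Define

$$D(t)=\{x:\sigma_x(t)\ne\xi_x(t)\},\qquad d(t)=|D(t)|,\qquad \tau=\inf\{t:d(t)=0\}.\tag{1.3}$$

The symbol $\mathbb P$ denotes the joint law of the medium and the dynamics, or the law of the dynamics when the medium is fixed.

### 1.4. Theorems

We distinguish three regimes:

- I: $b\theta<1$.
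- II: $b\theta>1$, $b\theta^2<1$.
- III: $b\theta^2\ge1$.

All constants depend only on $\Delta$ and $\beta$, unless indicated otherwise.

**Theorem 1.** In regime I there exist $R_0,c,C>0$ with the following property. Let $G$ be any $\Delta$-regular graph in which every ball of radius $R_0$ contains at most one cycle, and let $J$ be any signs. Under the standard coupling, for all starting points,

$$\mathbb P(\tau>t)\le N^Ce^{-ct}\qquad(t\ge0).\tag{1.4}$$

In particular, in the random medium $\tau=O(\log N)$ with probability tending to 1.

In the next two theorems the coupling is any synchronous coupling, and $\sigma(0)$ has law $\pi$ given the medium.

**Theorem 2.** In regime II there exist $\delta,K>0$ such that:

(i) For every $\varepsilon>0$ there exists $t_\varepsilon<\infty$ such that, however $\xi(0)$ is chosen,

$$\lim_{N\to\infty}\mathbb P\big(d(0)\ge\varepsilon N,\ d(t)<\delta N\text{ for some }t\in[t_\varepsilon,e^{KN}]\big)=0.\tag{1.5}$$

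(ii) If $\xi(0)$ is drawn independently from $\pi$, then $\lim_{N\to\infty}\mathbb P(\tau>e^{KN})=1$.

**Theorem 3.** In regime II there exist $K',p_*>0$ such that, if $\xi(0)$ is $\sigma(0)$ with spin 1 flipped, then

$$\liminf_{N\to\infty}\mathbb P\big(d(t)\ge\delta N\text{ for all }t\in[K'\log N,e^{KN}]\big)\ge p_*.\tag{1.6}$$

Let $m_+(\beta)$ be the spontaneous magnetization of the ferromagnet on the $\Delta$-regular tree. It is zero for $b\theta\le1$ and tends to zero as $b\theta\downarrow1$.

**Theorem 4.** For every $\beta$, under the standard coupling and for all starting points,

$$\limsup_{t\to\infty}\ \limsup_{N\to\infty}\ \mathbb E\,d(t)/N\le m_+(\beta).\tag{1.7}$$

**Theorem 5.** Let $\Delta\ge18$ and $\operatorname{artanh}(1/b)<\beta<1/(4\sqrt b)$. This is a nonempty interval in regime II, so Theorems 2 and 3 apply. Nevertheless, with probability tending to 1 over the medium, the law of $\sigma(t)$ is within $CNe^{-ct}$ of $\pi$ in total variation, for every starting point and every $t$.

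### 1.5. Discussion

The following heuristics explain the threshold. On a tree, two spins at distance $k$ have correlation $\pm\theta^k$, and a site has about $b^k$ others at that distance. In equilibrium the random signs make these contributions add up in squares, which gives the condition $b\theta^2<1$. The Hamming distance adds their absolute values. A flipped spin therefore damages about $(b\theta)^k$ sites at distance $k$.

*Regime II.* Two things could defeat this count. The damage might sit in atypical surroundings that transmit badly. We show that such surroundings have probability at most $e^{-k^2}$, far less than the density $b^{-k}$ at which the graph stops expanding. Also, damage from different sources might cancel, and a coupling might arrange for this. We exclude cancellation by looking at the instant when a damaged site is updated. At that instant a flip in either dynamics moves the predicted difference at a distant site in the same direction.

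*Regime I.* A damaged site that is never repaired surrounds itself with a cloud of bounded mean size. To iterate this fact we decompose the damage into single flips, as in path coupling [6], and use hypercontractivity to keep their surroundings close to equilibrium.

*FK percolation.* Open each satisfied edge with probability $1-e^{-2\beta}$. Under the law $\mathbb Q$ of Section 5.1 the edges are then open independently with probability $\theta$, so a giant cluster appears at $b\theta=1$ [2]. By Lemma 9 the same holds under $\mathbb P$ when $b\theta^2<1$. Thus the conjecture of ref. 9 is exact in this model. Lemma 9 also shows that the free energy is analytic at the transition.

We prove no lower bound in regime III, and none for couplings that update different sites in the two dynamics. We also do not prove that $d(t)/N$ has a limit in regime II.

## 2. GAUGE STRUCTURE AND TREE MODEL

### 2.1. Gauge Structure

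In this section a *system* is an Ising model with couplings $\pm1$ on a finite graph of maximal degree at most $\Delta$, in which some spins may be pinned. Its semigroup is $P_t=e^{tL}$, where

$$Lf=\sum_y\big(p_y-1\{\sigma_y=+\}\big)\nabla_yf,\qquad\nabla_yf=f|_{\sigma_y=+}-f|_{\sigma_y=-}.\tag{2.1}$$

A *gauge transformation* multiplies each $\sigma_y$ by a sign $\epsilon_y$, multiplies $J_{xy}$ by $\epsilon_x\epsilon_y$, and replaces $u$ by $1-u$ where $\epsilon_y=-1$. It preserves the standard coupling. On a forest it can make all couplings $+1$, after which the standard coupling preserves the order of configurations.

A *chain* is a self-avoiding path whose sites ring in order during $[0,t]$. A given path with $n$ sites is a chain with probability at most $t^n/n!$. Under the same noise, a discrepancy can travel only along a chain. Hence, summing over self-avoiding paths $\omega$ with $|\omega|$ edges,

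$$\max_{s\le t}\max_\sigma|\nabla_yP_s\sigma_w|\le2\sum_{\omega:y\to w}\frac{t^{|\omega|}}{|\omega|!}.\tag{2.2}$$

The right side has sum at most $2e^{\Delta t}$ over $y$, and likewise over $w$. Similarly, if two systems and their starting points coincide on $B(w,n)$, then their values of $P_t\sigma_w$ differ by at most

$$2(e\Delta t/n)^n.\tag{2.3}$$

The next bound is a form of Weitz's self-avoiding walk recursion [26].

**Lemma 1.** With arbitrary external fields, changing the pinned value of $\sigma_x$ changes the probability of $\{\sigma_w=+\}$ by at most $\sum_{\omega:x\to w}\theta^{|\omega|}$.

*Proof.* The change shifts the field at each neighbor $y$ of $x$ by $\pm2\beta$. Make these shifts one at a time. Each changes the probability of $\{\sigma_y=+\}$ by at most $\theta$, and does not affect the conditional law given $\sigma_y$. Now use induction on the graph with $x$ removed. ∎

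### 2.2. Hypercontractivity

Consider the logarithmic Sobolev inequality

$$\operatorname{Ent}_\pi(f^2)\le C\sum_y\pi\big((\nabla_yf)^2\big).\tag{2.4}$$

Since $\kappa\le p_y\le1-\kappa$, it implies [11, 14] that for some $\lambda>0$ depending only on $C$ and $\kappa$,

$$\|P_tf-\pi(f)\|_2\le e^{-\lambda t}\|f\|_2,\qquad\|P_tf\|_q\le\|f\|_p\quad\text{if }p>1,\ q-1\le(p-1)e^{\lambda t}.\tag{2.5}$$

It also implies that a system with $n$ unpinned spins is within $Cne^{-\lambda t}$ of equilibrium in total variation at time $t$, from any starting point.

**Lemma 2.** Inequality (2.4) holds with a uniform constant: (a) for all systems, if $b\theta<1$; (b) for all ferromagnets on trees with no pinned spins, if $b\theta^2<1$.

*Proof.* (a) We use Theorem 1.7 of ref. 5, which extends ref. 8 and allows edge-dependent interactions. It says that $\operatorname{Ent}f\le C\sum_y\pi(\operatorname{Ent}_yf)$ on graphs of bounded degree, provided that under every pinning the marginals are bounded below and the influence matrix has bounded top eigenvalue. By Lemma 1 the absolute row sums of that matrix are at most $2\sum_{k\ge1}\Delta b^{k-1}\theta^k$. Finally, $\operatorname{Ent}_y(f^2)\le C(\nabla_yf)^2$.

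(b) For $b\theta^2<1$ and any fixed boundary condition, (2.4) holds uniformly on the complete finite $b$-ary trees [19, Theorem 1.2]. Take the boundary condition in which $\lceil b/2\rceil$ children of each vertex share its sign and the others do not. The effective field at height $j$ has modulus $h_j$ with $h_{j+1}\le\operatorname{artanh}(\theta\tanh h_j)$, so $h_j\to0$. Hence the marginals on a fixed finite subtree converge to its free measure as the depth grows. Inequality (2.4) passes to marginals and to limits, and every finite tree of maximal degree at most $\Delta$ embeds in the $b$-ary tree. ∎

### 2.3. Response on the Tree

Let $\mathbb T$ be the ball of radius $R$ around a vertex $o$ of the $\Delta$-regular tree. Let $\mu$ be the free ferromagnetic measure on $\mathbb T$.

**Lemma 3.** Let $b\theta^2<1$. There exists $C_1$ such that for all large $k$ and all $R\ge k$ the following holds, with $a=k^{-C_1}\theta^k$ and some $T\in[1,C_1k]$. The set $\mathcal B_k$ of configurations that violate

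$$\nabla_oP_t\sigma_w\ge4a\quad\text{for all }t\in[T-1,T]\text{ and all }w\text{ with }\operatorname{dist}(o,w)=k\tag{2.6}$$

satisfies $\mu(\mathcal B_k)\le e^{-k^2}$.

*Proof.* Fix $w$, and put $f_t=P_t\sigma_w$ and $g_t=\nabla_of_t$. By monotonicity $0\le\nabla_yf_t\le2$ for all $y$.

1. Applying $\nabla_o$ to (2.1) gives

$$\partial_tg_t=(L-1)g_t+\sum_{y\sim o}(\nabla_op_y)\,(\nabla_yf_t)(\sigma^o).$$

The last sum is nonnegative. Hence

$$g_{t+s}\ge e^{-s}P_sg_t.\tag{2.7}$$

2. Let $\varphi(t)=\mu(\sigma_of_t)$. Then $\varphi(0)=\theta^k$, $\varphi(t)\le e^{-\lambda t}$, and

$$-\varphi'(t)=2\mu\big(p_o(1-p_o)g_t\big)\le\tfrac12\mu(g_t).$$

Integrate up to $t_1=\lambda^{-1}\log(2\theta^{-k})$. This yields $t_*\le t_1$ with $\mu(g_{t_*})\ge\theta^k/t_1$. By symmetry $t_*$ can be chosen independently of $w$.

3. The density $h=g_{t_*}/\mu(g_{t_*})$ is at most $e^{Ck}$, so $\|h\|_{1+1/k}\le C$. Apply (2.5) three times. A time $\lambda^{-1}\log k$ bounds the $L^2$ norm by $C$. A further bounded time brings the $L^2$ distance from 1 below $1/8$. A further time $2\lambda^{-1}\log k$ turns $L^2$ into $L^{k^2}$. Thus, with $s_k=C\log k$,

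$$\|P_sh-1\|_{k^2}\le\tfrac18,\qquad\mu(P_sh<\tfrac12)\le4^{-k^2}\qquad(s\ge s_k).$$

4. Put $T=t_*+s_k+1$. By (2.7), for each $t\in[T-1,T]$ we have $g_t\ge e^{-s_k-1}\theta^k/(2t_1)\ge8a$ outside a set of measure $4^{-k^2}$, provided $C_1$ is large. Since $|L\sigma_w|\le2$, we have $|\partial_tg_t|\le4$. It therefore suffices to take a union bound over $w$ and over a grid of times with mesh $a$. This has $e^{Ck}$ terms. ∎

Since $f_t$ is odd, $\mathcal B_k$ is invariant under the global flip. It is also invariant under automorphisms of $\mathbb T$.

## 3. PROOF OF LOWER BOUNDS FOR A FIXED MEDIUM

Throughout this section we are in regime II and $k$ is large.

### 3.1. Good Sites and Expansion

Take $R=k+\lceil C_2k\rceil$, with $C_2$ so large that (2.3) is at most $a/2$ for $t\le C_1k$ and $n=R-k$. Let $T=T_k$ be given by Lemma 3.

Call $x$ *$k$-treelike* if $B(x,R)$ is a tree. In that case choose the gauge with $\epsilon_x=1$ that makes the ball ferromagnetic. Call $x$ *$k$-good in $\sigma$* if it is $k$-treelike and the transformed restriction of $\sigma$ lies outside $\mathcal B_k$. The remaining sites form the set $\mathrm{Bad}_k(\sigma)$.

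Let $x$ be $k$-good in $\sigma$, let $\operatorname{dist}(x,w)=k$, and let $t\in[T-1,T]$. By (2.3), (2.6) and monotonicity on $\mathbb T$, the semigroup on $G$ satisfies

$$\epsilon_w\nabla_xP_t\sigma_w(\sigma)\ge3a,\qquad\epsilon_w\nabla_xP_t\sigma_w(\xi)\ge-a\quad\text{for every }\xi.\tag{3.1}$$

Because $b\theta>1$, we can fix $\rho>\sqrt b$ and $\gamma>0$ with $\theta b^2/\rho^2=e^{2\gamma}$. We assume:

**(E)** All adjacency eigenvalues of $G$ except the top one have modulus at most $\rho+b/\rho$.

Let $\partial_kA$ be the set of sites at distance exactly $k$ from some site of $A$.

**Lemma 4.** Assume (E). If $A$ consists of $k$-treelike sites and $|A|\le b^{-k}N$, then $|\partial_kA|\ge(b/\rho)^{2k}|A|/(7k^2)$.

*Proof.* The matrices $M_k$ counting non-backtracking walks of length $k$ have generating function $(1-s^2)(1-sM_1+bs^2)^{-1}$. By (E), the norm of $M_k$ on the orthogonal complement of the constants is at most $2k\rho^k$. The vector $M_k1_A$ is supported on $\partial_kA$ and has sum at least $b^k|A|$. Its squared norm is at most

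$$(\Delta b^{k-1})^2|A|^2/N+4k^2\rho^{2k}|A|\le7k^2\rho^{2k}|A|.$$

Apply the Cauchy–Schwarz inequality. ∎

### 3.2. Growth of the Damage

**Lemma 5.** Assume (E). There exists $C_3$ such that the following holds for all large $k$, all starting points and all synchronous couplings. Let $A\subset D(0)$ with $|A|=m\le b^{-k}N$, and let

$$\mathcal G=\Big\{\int_0^1|A\cap\mathrm{Bad}_k(\sigma(s))|\,ds\le\frac m{16}\Big\}.$$

Then

$$\mathbb P\big(\mathcal G,\ |D(T)\cap B(A,k)|<e^{\gamma k}m\big)\le3\exp(-me^{-C_3k}).\tag{3.2}$$

*Proof.* The proof has four steps.

1. Put $f_s^w=P_{T-s}\sigma_w$ and $F_w(s)=f_s^w(\sigma(s))-f_s^w(\xi(s))$. Each $F_w$ is a martingale on $[0,T]$, whatever the coupling. Let

$$\psi(v)=\sqrt{v^2+a^2}-a,\qquad Y(s)=\sum_{w\in B(A,k)}\psi(F_w(s)).$$

The function $\psi$ is convex and 1-Lipschitz, and $0\le\psi(v)\le|v|$. In particular $Y(T)\le2|D(T)\cap B(A,k)|$. Write $Y(s)=Y(0)+\int_0^s\Gamma+M(s)$ with $M$ a martingale. Then

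$$\Gamma=\sum_{w\in B(A,k)}\sum_{y\in V}\mathbb E_y\big[\psi(F_w+j)-\psi(F_w)-\psi'(F_w)j\big],\tag{3.3}$$

where $j$ is the jump of $F_w$ and $\mathbb E_y$ averages over the outcome of a ring at $y$. Every term is nonnegative. Since $\psi''\ge1/(12a)$ on $[-2a,2a]$, the bracket is at least $a/12$ when $|F_w|\le a$ and $|j|\ge2a$.

2. Let $s\le1$, and let $A_s$ be the set of sites in $A\cap D(s)$ that are $k$-good in $\sigma(s)$. For $w\in\partial_kA_s$, pick $x\in A_s$ at distance $k$. A ring at $x$ flips $\sigma_x$ with probability at least $\kappa$. In that case, because $\xi_x=-\sigma_x$,

$$j=-\sigma_x\big[\nabla_xf_s^w(\sigma)+1\{\xi_x\text{ flips}\}\,\nabla_xf_s^w(\xi)\big].$$

By (3.1), $|j|\ge2a$. So either $w$ contributes at least $\kappa a/12$ to $\Gamma$, or $|F_w|>a$ and $w$ contributes at least that much to $Y$. Hence

$$\Gamma(s)+Y(s)\ge\frac{\kappa a}{12}|\partial_kA_s|.\tag{3.4}$$

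Outside an event of probability $e^{-cm}$, at least $m/4$ sites of $A$ do not ring during $[0,1]$. On $\mathcal G$ we then have $|A_s|\ge m/8$ for at least half of the times $s\in[0,1]$. Lemma 4 gives

$$\int_0^1(\Gamma+Y)\,ds\ge c\,k^{-C_1-2}e^{2\gamma k}m\ge7e^{\gamma k}m.\tag{3.5}$$

3. By (2.2), the jumps of $M$ are at most $4e^{\Delta T}\le e^{Ck}$. Its predictable quadratic variation is at most $16Te^{2\Delta T}|B(A,k)|\le e^{Ck}m$. Bernstein's inequality for martingales [25] gives

$$\mathbb P\Big(\sup_{s\le T}|M(s)|>m\Big)\le2\exp(-me^{-C_3k}).$$

4. Suppose that (3.5) holds and $\sup|M|\le m$. Put $I=Y(0)+\int_0^T\Gamma$. The left side of (3.5) is at most $2I+m$, so $I\ge3e^{\gamma k}m$. Therefore $Y(T)\ge I-m\ge2e^{\gamma k}m$. ∎

We also need a first step from a single site. Suppose that $\xi(0)=\sigma(0)^x$, with $x$ being $k$-good in $\sigma(0)$. By (3.1), $|F_w(0)|\ge3a$ for every $w$ at distance $k$ from $x$. Hence $\mathbb E|D(T)\cap B(x,k)|\ge ab^k\ge2e^{\gamma k}$. Since $|B(x,k)|\le\Delta^{k+1}$,

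$$\mathbb P\big(|D(T)\cap B(x,k)|\ge e^{\gamma k}\big)\ge\Delta^{-k-1}.\tag{3.6}$$

## 4. PROOF OF UPPER BOUNDS FOR A FIXED MEDIUM

We use the standard coupling. Until the proof of Theorem 4 we are in regime I. Let $v_t(\sigma,\xi)$ be the mean of $d(t)$ starting from $(\sigma,\xi)$. It satisfies the triangle inequality. Put

$$u_t(x,\sigma)=v_t(\sigma,\sigma^x),\qquad\|g\|_q=\max_x\|g(x,\cdot)\|_{L^q(\pi)}.$$

### 4.1. Decomposition into Single Flips

The first lemma is in the spirit of Holley and Stroock [16].

**Lemma 6.** If $p>1$ and $q-1\le(p-1)e^{\lambda s}$, then $\|u_{t+s}\|_q\le e^{Cs}\|u_t\|_p$.

*Proof.* Start from $(\sigma,\sigma^x)$. A ring at $x$ merges the pair. A ring at $y\ne x$ turns $\sigma$ into some $\sigma'$. It turns $\sigma^x$ into $\sigma'^x$ or, only if $y\sim x$, possibly into $(\sigma'^x)^y$. The function $u_t(y,\cdot)$ does not depend on the spin at $y$. So the backward equation and the triangle inequality give

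$$\partial_tu_t\le Lu_t+\mathcal Ku_t,\qquad\mathcal Kg(x,\sigma)=\sum_{y\sim x}g(y,\sigma^x).$$

The operator $\mathcal K$ has norm at most $\Delta e^{2\beta\Delta}$ for every $q$. Let $q(s)=1+(p-1)e^{\lambda s}$. By Duhamel's formula and (2.5),

$$\|u_{t+s}\|_{q(s)}\le\|u_t\|_p+C\int_0^s\|u_{t+r}\|_{q(r)}\,dr.$$

Apply Gronwall's lemma. ∎

Let $T$ be a large perfect square, unrelated to $T_k$, and let $R_0=3T^2$. Assume that every ball of radius $R_0$ contains at most one cycle. Fix $x$ and put $\Lambda=B(x,R_0)$. Choose $z\in\Lambda\setminus\{x\}$ such that $\Lambda\setminus\{z\}$ is a forest. Let $\sigma(0)$ have law $\pi$, and let $\xi(0)=\sigma(0)^x$.

A *link* is a pair $(y,\eta)$. It leads from $\eta$ to $\eta^y$, and $y$ is its *label*. We maintain a path of $n=n(t)$ links through configurations $\eta_0,\dots,\eta_n$ with the following properties: $\eta_0=\sigma(t)$; the last link, and no other, has label $z$; and $\xi(t)\in\{\eta_{n-1},\eta_n\}$. Initially the links are $(x,\sigma(0))$ and $(z,\xi(0))$. The rules are:

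- At a ring of $y\ne z$, update $\eta_0,\dots,\eta_{n-1}$ with the common noise. Delete each link whose ends have merged. If the ends of a link now differ at $y$ as well as at its label, split it into two links, the second with label $y$. If $\xi$ now differs from $\eta_{n-1}$ at $y$, insert a link with label $y$ before the last link.
- At a ring of $z$, give $\eta_0,\dots,\eta_{n-1}$ the new spin of $\sigma$ at $z$.

The second rule prevents the path from following the damage around the cycle.

**Lemma 7.** We have $\mathbb E\,n(T)^2\le e^{CT}$. For every $g\ge0$,

$$\mathbb E\sum_{(y,\eta)\text{ at time }T}g(y,\eta)\le e^{CT}\|g\|_1.\tag{4.1}$$

*Proof.* A ring at $y$ adds at most $n_y\le n$ links, where $n_y$ counts the links whose label is adjacent to $y$. Since $\sum_yn_y\le\Delta n$, the drift of $n^2$ is at most $3\Delta n^2$. This gives the first claim.

Consider a link $(y,\eta)$, and let $I_y=B(y,1)\cup\{z\}$. A ring outside $I_y$ keeps the label and moves $\eta$ by the rule (1.2). A ring in $I_y$ replaces the link by at most two links $(y',\eta^I)$ with $y'\in B(y,1)$ and $I\subset I_y$. Hence the contribution of this link has drift at most $(L+\mathcal K')g(y,\eta)$, where

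$$\mathcal K'g(y,\eta)=C\sum_{y'\in B(y,1)}\sum_{I\subset I_y}g(y',\eta^I).$$

So the sum of $e^{(T-t)(L+\mathcal K')}g$ over the links at time $t$ is a supermartingale. Since $P_t$ is a contraction and $\mathcal K'$ is bounded for $\|\cdot\|_1$, (4.1) follows. ∎

### 4.2. Stochastic Domination

**Lemma 8.** There exist $r>1$ and $c>0$ such that, for all large $T$,

$$\big(\mathbb E[n(T)^r;\tau>T]\big)^{1/r}\le e^{-c\sqrt T}.\tag{4.2}$$

*Proof.* Fix $1<r<r_1<r_2<2$ with $b\theta^{1/r_2}<1$.

1. *Freezing.* Let $\mathcal X$ be the event that some chain with $T^2$ sites meets $\Lambda$ during $[0,T]$. Then

$$\mathbb P(\mathcal X)\le|\Lambda|\,T^2(e\Delta/T)^{T^2}\le e^{-T^2}.$$

By Lemma 7 and Hölder's inequality, $\mathcal X$ contributes at most $e^{-cT^2}$ to (4.2).

Off $\mathcal X$, the damage and all labels other than $z$ stay in $B(x,T^2)$. Moreover, switching off the clocks outside $\Lambda$ does not change $\sigma(t)$ on $B(x,T^2+1)$. It therefore changes neither $n(T)$ nor the event $\{\tau>T\}$. So from now on we freeze the spins outside $\Lambda$ and condition on them. We choose a gauge that makes $\Lambda\setminus\{z\}$ ferromagnetic.

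2. *Sandwich.* Let $S=(\{x\}\cup B(z,1))\cap\Lambda$ and $U=\Lambda\setminus S$. No site of $U$ is adjacent to $z$. Let $\sigma^\pm(t)$ be the stationary dynamics on $U$ with $S\setminus\{z\}$ pinned to $\pm$, driven by the common noise. By monotonicity we can arrange $\sigma^-(0)\le\sigma(0)\le\sigma^+(0)$ on $U$. Then $\sigma(t)$, $\xi(t)$ and all the $\eta_i$ lie between $\sigma^-(t)$ and $\sigma^+(t)$ on $U$. So the damage and all labels lie in

$$\mathcal C(t)=S\cup\{y\in U:\sigma_y^+(t)\ne\sigma_y^-(t)\}.$$

Lemma 1, applied on the forest, gives

$$\mathbb P(y\in\mathcal C(t))\le\phi(y):=\sum_{v\in S}\theta^{\operatorname{dist}(v,y)}.\tag{4.3}$$

Hence the $L^{r_2}$ norm of $|\mathcal C(T)|$ is at most $\sum_y\phi(y)^{1/r_2}\le C$.

3. *Number of links.* Consider the links that descend, by splitting, from the first link or from one inserted link. Their configurations share the spin at $z$ and see a ferromagnet on $\Lambda\setminus\{z\}$. They therefore form a monotone path, which uses each label at most once. The number of insertions is bounded by a Poisson variable $\nu$ of mean $\Delta T$. Thus $n(T)\le(2+\nu)|\mathcal C(T)|$, and Hölder's inequality gives

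$$(\mathbb E\,n(T)^{r_1})^{1/r_1}\le CT.\tag{4.4}$$

4. *Loss of memory.* Let $\zeta^\pm$ evolve like $\sigma^\pm$, but starting from all spins $\pm$. For $y\in U$, dominate them by also pinning the sites of $U\setminus B(y,i)$ to $\pm$. Lemmas 1 and 2(a) give

$$\mathbb P\big(\zeta_y^+(s)\ne\zeta_y^-(s)\big)\le\phi(y)+\Delta b^i\theta^{i+1}+C\Delta^{i+1}e^{-\lambda s}\le\phi(y)+Ce^{-c_1s},\tag{4.5}$$

where we have chosen $i=\lfloor\lambda s/(2\log\Delta)\rfloor$.

5. *Extinction.* Fix a constant $\ell$ such that the sum of $\phi$ outside $B(S,\ell)$ is at most $1/4$. Let $h=c_2\sqrt T$, with $c_2$ so small that $|B(S,h)|\,Ce^{-c_1(\sqrt T-1)}\le1/4$. Divide $[0,T]$ into $\sqrt T$ equal windows. Call a window *lucky* if both of the following hold:

- (a) The processes $\zeta^\pm$, restarted at its beginning, agree on $U\cap B(S,h)\setminus B(S,\ell)$ one time unit before its end.
- (b) In its last time unit, every site of $\Lambda\cap B(S,\ell)$ rings, all these rings are oblivious, and no site at distance $\ell+1$ from $S$ rings.

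By (4.5), the windows are lucky independently with probability at least some $c>0$.

Suppose that a window is lucky and that $\mathcal C\subset B(S,h)$ one time unit before its end. By (a), the damage at that time lies in $B(S,\ell)$. By (b), it is gone at the end of the window. Using (4.3), we obtain

$$\mathbb P(\tau>T)\le(1-c)^{\sqrt T}+C\sqrt T(b\theta)^h\le e^{-c'\sqrt T}.$$

Combine this with (4.4) by Hölder's inequality. ∎

### 4.3. Proof of Theorems 1 and 4

*Proof of Theorem 1.* The Markov property and the triangle inequality along the path give

$$u_{T+t}(x,\sigma)\le\mathbb E\Big[1\{\tau>T\}\,n(T)\Big(\sum_{(y,\eta)}u_t(y,\eta)^T\Big)^{1/T}\ \Big|\ \sigma(0)=\sigma\Big].$$

Put $p=(1+r)/2$. For large $T$ we have $1/r+1/T\le1/p$. Apply Hölder's inequality, Lemma 8, and (4.1) with $g=u_t^T$. This yields

$$\|u_{T+t}\|_p\le e^{-c\sqrt T}(e^{CT})^{1/T}\|u_t\|_T.$$

Lemma 6 leads back from the exponent $p$ to the exponent $T$ in a time $s=O(\log T)$. Hence

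$$\|u_{s+T+t}\|_T\le T^Ce^{-c\sqrt T}\|u_t\|_T.\tag{4.6}$$

Fix $T$ so that the factor is at most $1/2$. This also fixes $R_0$. Since $u_0=1$, iteration gives $\|u_t\|_T\le Ce^{-ct}$.

Now use Lemma 6 to pass to the exponent $NT$, which takes a time $O(\log N)$ and costs a factor $N^C$. Since $\pi(\sigma)\ge\kappa^N$ for all $\sigma$, the maximum of a function is at most $\kappa^{-1}$ times its $L^{NT}$ norm. Thus $\max u_t\le N^Ce^{-ct}$. Finally, $\mathbb P(\tau>t)\le v_t\le N\max u_t$.

The random graph satisfies the condition on cycles with probability tending to 1 [27]. ∎

*Proof of Theorem 4.* Suppose that $B(x,i+1)$ is a tree, and make it ferromagnetic. On $B(x,i)$, both $\sigma(t)$ and $\xi(t)$ lie between the two dynamics whose starting points and boundary conditions are all $+$ and all $-$. By symmetry, $\mathbb P(x\in D(t))$ is at most the mean spin at $x$ in the first of these. Let $N\to\infty$, then $t\to\infty$, then $i\to\infty$. ∎

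## 5. RANDOM MEDIUM

We use two standard facts about $G$ [27]. For fixed $r$, with probability tending to 1, every ball of radius $r$ contains at most one cycle. Also, the expected number of cycles of length $\ell$ is at most $Cb^\ell$, for all $\ell$ and $N$. Indeed, in the configuration model this number is at most

$$\frac{b^\ell}{2\ell}\prod_{i<\ell}\frac{\Delta(N-i)}{\Delta N-2i-1}\le\frac{b^\ell}{\ell},$$

and that model is simple with probability bounded below. It follows that the expected number of sites that are not $k$-treelike is at most $e^{C_4k}$. Finally, (E) holds with probability tending to 1 by Friedman's theorem [12], because $\rho+b/\rho>2\sqrt b$.

### 5.1. Static Estimate

Let $\mathbb E_J$ average over the signs, and put $W=Z/\mathbb E_JZ$. Let $\mathbb Q$ be the law with density $W$ with respect to $\mathbb P$. The graph has the same law under both.

Under $\mathbb Q$, if $\sigma$ is drawn from $\pi$, then given $G$ the variables $J_{xy}\sigma_x\sigma_y$ are independent with mean $\theta$. This is Nishimori's observation [23]. For a $k$-treelike $x$, the transformed configuration on $B(x,R)$ therefore has law $\mu$, up to a global flip. By Lemma 3,

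$$\mathbb Q\big(x\in\mathrm{Bad}_k(\sigma)\mid G\big)\le e^{-k^2}.\tag{5.1}$$

The next proof follows the expansion of Aizenman, Lebowitz and Ruelle [1].

**Lemma 9.** If $b\theta^2<1$, then $\log W$ is tight under $\mathbb P$, and $\mathbb P$ and $\mathbb Q$ are mutually contiguous.

*Proof.* We have $W=\sum_F\theta^{|F|}J_F$, where $F$ runs over the edge sets with all degrees even and $J_F=\prod_{e\in F}J_e$. Let $X_\ell$ be the sum of $\theta^{2|O|}$ over the cycles $O$ of length greater than $\ell$. Then $\mathbb EX_\ell\le C(b\theta^2)^\ell$. Each $F$ is an edge-disjoint union of cycles, so $\mathbb E_JW^2\le e^{X_0}$.

With probability tending to 1, the cycles of length at most $\ell$ are disjoint. In that case the product $W_\ell=\prod_{|O|\le\ell}(1+\theta^{|O|}J_O)$ has independent factors, and

$$\mathbb E_J(W-W_\ell)^2\le X_\ell e^{X_0},\qquad\mathbb E_J|\log W_\ell|\le C\big(X_0+\sqrt{X_0}\big).$$

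The second bound is uniform in $\ell$. Taking $\ell$ large shows that $\log W$ is tight. Contiguity follows from the following inequalities, valid for every event $\mathcal A$ and $s>0$:

$$\mathbb P(\mathcal A)\le\mathbb P(W<1/s)+s\,\mathbb Q(\mathcal A),\qquad\mathbb Q(\mathcal A)\le\mathbb P(X_0>s)+e^{s/2}\,\mathbb P(\mathcal A)^{1/2}.\quad∎$$

It therefore suffices to prove (1.5) and (1.6) under $\mathbb Q$. Note that $\sigma(t)$ has law $\pi$ at every time, whatever the coupling.

### 5.2. Proof of Theorem 2

The iteration resembles the proof of exponential survival for the contact process on random regular graphs [22].

1. Let $\bar k$ be a large constant. Fix $k\ge\bar k$ and put $m_k=\lfloor b^{-k}N\rfloor$. Condition on a graph that satisfies (E) and has at most $e^{-k^2}N$ sites that are not $k$-treelike.

The number $|\mathrm{Bad}_k(\sigma)|$ is a function of the independent edge variables, with differences bounded in terms of $k$. By (5.1) its mean is at most $2e^{-k^2}N\le m_k/64$. So it exceeds $m_k/32$ with probability at most $e^{-c_kN}$. Markov's inequality, applied to the time spent above $m_k/32$, gives for every $t$

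$$\mathbb Q\Big(\int_t^{t+1}|\mathrm{Bad}_k(\sigma(s))|\,ds>\frac{m_k}{16}\ \Big|\ G\Big)\le\frac{32N}{m_k}e^{-c_kN}.$$

2. Apply Lemma 5 at time $t$. Outside an event of probability $e^{-c_k'N}$,

$$d(t)\ge m_k\quad\Longrightarrow\quad d(t+T_k)\ge m_{k-1}\ \text{ and }\ \min_{t\le s\le t+T_k}d(s)\ge\tfrac12e^{-T_k}m_k.\tag{5.2}$$

The first conclusion uses $e^{\gamma k}\ge2b$. The second counts the damaged sites that do not ring.

3. Given $\varepsilon$, pick $k\ge\bar k$ with $b^{-k}\le\varepsilon$. Apply (5.2) at the scales $k,k-1,\dots,\bar k+1$. This takes a time $t_\varepsilon$ that does not depend on $N$. Then apply (5.2) at scale $\bar k$ another $\lceil e^{KN}\rceil$ times, with $K=c'_{\bar k}/2$. A union bound proves (i), with $\delta=\frac14e^{-T_{\bar k}}b^{-\bar k}$.

4. For independent starting points,

$$\mathbb E_J\big[W^2\,(\pi\times\pi)(d(0)<\varepsilon N)\big]\le2^{-N}(1+\theta^2)^{\Delta N/2}\sum_{i<\varepsilon N}\binom Ni.$$

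Since $(1+\theta^2)^{\Delta/2}\le(1+1/b)^{(b+1)/2}\le(3/2)^{3/2}<2$, the right side tends to zero for small $\varepsilon$. By Lemma 9, $d(0)\ge\varepsilon N$ with probability tending to 1. Some of these sites do not ring before $t_\varepsilon$, again with probability tending to 1. So (ii) follows from (i). ∎

### 5.3. Proof of Theorems 3 and 5

*Proof of Theorem 3.* We let the scale vary with the size of the damage.

1. Fix $\alpha>0$ so small that $\alpha\max\{\log b,\gamma,2C_3,2C_4\}\le1$. Let $k_0$ be a large constant and put $n_1=\lceil e^{\gamma k_0}\rceil$. For $j\ge1$ define

$$\ell_j=\min\{\log n_j,\log(N/n_j)\},\qquad k_j=\lfloor\alpha\ell_j\rfloor,\qquad n_{j+1}=\lceil e^{\gamma k_j}n_j\rceil.$$

Stop at the first index $j_*$ with $n_{j_*}>N/n_1$. For $1\le j<j_*$ we have $\ell_j\ge\gamma k_0$ and $n_j\le b^{-k_j}N$. Put

$$r_j=k_0+\dots+k_{j-1},\qquad t_j=T_{k_0}+\dots+T_{k_{j-1}}.$$

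Then $r_j\le\gamma^{-1}\log n_j$. Hence $t_{j_*}\le C\log N$ and $|B(1,r_j)|\le\min\{n_j^C,N\}\le n_je^{C\ell_j}$.

2. With probability tending to 1, the graph has the following properties. It satisfies (E); site 1 is $k_0$-treelike; and for each $1\le j<j_*$ at most $n_j/32$ sites of $B(1,r_j)$ fail to be $k_j$-treelike.

Indeed, for any fixed $M$ the stages with $n_j\le M$ involve only a bounded ball around site 1, which is a tree with probability tending to 1. By Markov's inequality, the other stages fail with total probability at most

$$\sum_{j:\,n_j>M}32\,e^{C_4k_j}/n_j\le CM^{-1/2}.$$

We condition on such a graph.

3. Let $\mathcal A_j$ be the event $|D(t_j)\cap B(1,r_j)|\ge n_j$. By (5.1) and (3.6), $\mathbb Q(\mathcal A_1)\ge\frac12\Delta^{-k_0-1}$.

On $\mathcal A_j$, apply Lemma 5 at time $t_j$ and scale $k_j$ to $n_j$ of the damaged sites in $B(1,r_j)$. If the corresponding event $\mathcal G$ fails, then the time integral of the number of treelike bad sites in $B(1,r_j)$ exceeds $n_j/32$. By (5.1) and Markov's inequality,

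$$\mathbb Q(\mathcal A_j\setminus\mathcal A_{j+1})\le32\,e^{C\ell_j-k_j^2}+3\exp(-e^{\ell_j/2}).$$

Each unit interval contains a bounded number of the $\ell_j$, so these bounds sum to at most $e^{-ck_0^2}$. For large $k_0$ we conclude that $\mathbb Q(\mathcal A_{j_*})\ge\frac14\Delta^{-k_0-1}$.

4. Apply Theorem 2(i) from time $t_{j_*}$, with $\varepsilon=1/n_1$. Lemma 9 carries the positive lower bound from $\mathbb Q$ over to $\mathbb P$. ∎

*Proof of Theorem 5.* The interval is nonempty because $\operatorname{artanh}(1/b)<1/(4\sqrt b)$ for $b\ge17$. It lies in regime II because $\theta<\beta<1/\sqrt b$.

With probability tending to 1, the randomly signed adjacency matrix $J$ of the random regular graph has norm at most $2\sqrt b+o(1)$ [20]. The spectrum of $\beta J$ then lies in an interval of fixed length less than 1. Under this condition, Bauerschmidt and Bodineau [3] prove (2.4) with a constant depending only on that length. The total variation bound stated below (2.5) completes the proof. ∎

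## REFERENCES

1. M. Aizenman, J. L. Lebowitz, and D. Ruelle, Some rigorous results on the Sherrington–Kirkpatrick spin glass model, *Commun. Math. Phys.* **112**:3–20 (1987).
2. N. Alon, I. Benjamini, and A. Stacey, Percolation on finite graphs and isoperimetric inequalities, *Ann. Probab.* **32**:1727–1745 (2004).
3. R. Bauerschmidt and T. Bodineau, A very simple proof of the LSI for high temperature spin systems, *J. Funct. Anal.* **276**:2582–2588 (2019).
4. E. P. Bernard, C. Chanal, and W. Krauth, Damage spreading and coupling in Markov chains, *Europhys. Lett.* **92**:60004 (2010).
5. A. Blanca, P. Caputo, Z. Chen, D. Parisi, D. Štefankovič, and E. Vigoda, On mixing of Markov chains: Coupling, spectral independence, and entropy factorization, arXiv:2103.07459.
6. R. Bubley and M. Dyer, Path coupling: A technique for proving rapid mixing in Markov chains, in *Proc. 38th FOCS* (1997), pp. 223–231.
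7. M. Cassandro, A. Galves, and P. Picco, Dynamical phase transitions in a disordered system: The study of a random walk model, *Ann. Inst. H. Poincaré* **55**:689–705 (1991).
8. Z. Chen, K. Liu, and E. Vigoda, Optimal mixing of Glauber dynamics: Entropy factorization via high-dimensional expansion, arXiv:2011.02075.
9. L. de Arcangelis, A. Coniglio, and F. Peruggi, *Europhys. Lett.* **14**:515 (1991).
10. B. Derrida and G. Weisbuch, Dynamical phase transitions in 3-dimensional spin glasses, *Europhys. Lett.* **4**:657–662 (1987).
11. P. Diaconis and L. Saloff-Coste, Logarithmic Sobolev inequalities for finite Markov chains, *Ann. Appl. Probab.* **6**:695–750 (1996).
12. J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, *Mem. Amer. Math. Soc.* **195**(910) (2008).
13. A. Frigessi and F. den Hollander, A dynamical phase transition in a caricature of a spin glass, *J. Stat. Phys.* **75**:585 (1994).
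14. L. Gross, Logarithmic Sobolev inequalities, *Amer. J. Math.* **97**:1061–1083 (1975).
15. H. Hinrichsen, J. S. Weitz, and E. Domany, An algorithm-independent definition of damage spreading: Application to directed percolation, *J. Stat. Phys.* **88**:617–636 (1997).
16. R. Holley and D. Stroock, Uniform and $L^2$ convergence in one dimensional stochastic Ising models, *Commun. Math. Phys.* **123**:85–93 (1989).
17. V. S. A. Kumar and H. Ramesh, Coupling vs. conductance for the Jerrum–Sinclair chain, *Random Structures Algorithms* **18**:1–17 (2001).
18. P. H. Lundow and I. A. Campbell, The Fortuin–Kasteleyn and damage spreading transitions in random bond Ising lattices, arXiv:1204.6732.
19. F. Martinelli, A. Sinclair, and D. Weitz, Glauber dynamics on trees: Boundary conditions and mixing time, *Commun. Math. Phys.* **250**:301–334 (2004).
20. S. Mohanty, R. O'Donnell, and P. Paredes, Explicit near-Ramanujan graphs of every degree, in *Proc. 52nd STOC* (2020).
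21. E. Mossel and A. Sly, Exact thresholds for Ising–Gibbs samplers on general graphs, *Ann. Probab.* **41**:294–328 (2013).
22. J.-C. Mourrat and D. Valesin, Phase transition of the contact process on random regular graphs, *Electron. J. Probab.* **21** (2016).
23. H. Nishimori, Internal energy, specific heat and correlation function of the bond-random Ising model, *Prog. Theor. Phys.* **66**:1169–1181 (1981).
24. L. Péron and L. Budzynski, Perfect sampling of Ising spin glasses with bounding chains, arXiv:2610.37300.
25. S. van de Geer, Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes, *Ann. Statist.* **23**:1779–1801 (1995).
26. D. Weitz, Counting independent sets up to the tree threshold, in *Proc. 38th STOC* (2006), pp. 140–149.
27. N. C. Wormald, Models of random regular graphs, in *Surveys in Combinatorics, 1999* (Cambridge University Press, 1999), pp. 239–298.
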